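# Granger Causality in a Latent High-dimensional Vector Autoregression with Unknown Transformations and an Unknown Innovation Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse, contractive vector autoregression is observed through unknown increasing transformations of its coordinates. Existing theory for this model assumes a Gaussian or elliptical latent law. We show that parametric rates are still attainable when the innovation law is unknown. The innovations are i.i.d., with four moments and a semiconvex log-density. The lag order, the sparsity, the logarithm of the dimension $d$, and the reciprocal of a lower bound on the marginal densities may grow like a small power of the sample size $n$. We construct polynomial-time rank statistics that are asymptotically standard normal under Granger non-causality and detect coefficients of order $n^{-1/2}$. They recover the causal graph when its coefficients exceed a multiple of $\sqrt{\log(nd)/n}$. In every row that has one coefficient above a small negative power of $n$, we also estimate each standardized coefficient at rate $n^{-1/2}$, and all of them simultaneously at rate $\sqrt{\log(nd)/n}$. When $d$ is at least a power of $n$, these rates are optimal even for a directly observed Gaussian process.

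**Keywords:** High-dimensional time series; Transformation model; Non-Gaussian innovations; Ranks; De-biasing; Defensive forecasting.

**JEL Codes:** C12, C14, C32

## 1 Introduction

Economic models often specify linear dynamics for quantities, such as firm values or bidders' valuations, of which only monotone functions are observed. Fan, Han and Park (2020) study the resulting model

$$
\boldsymbol Z_t=\sum_{h=1}^p\mathbf A_h\boldsymbol Z_{t-h}+\boldsymbol E_t,\qquad X_{t,j}=f_j(Z_{t,j}),\quad j=1,\dots,d, \tag{1.1}
$$

with unknown increasing $f_j$, sparse $\mathbf A=(\mathbf A_1,\dots,\mathbf A_p)$, fixed $p$, and Gaussian $\boldsymbol E_t$. They estimate $\mathbf A$ and test for Granger causality using Kendall's tau.

Gaussianity is what identifies their model. It determines $f_j$ from the marginal law of $X_{t,j}$, and it converts rank correlations into latent covariances. The economic argument supplies monotonicity but not normality. Without normality, Kendall's tau can indicate causal links that do not exist (Remark 2.1). The question is whether the latent dynamics can be learned at the same rates when the innovation law is unknown.

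We show that they can, over a nonparametric class that includes skewed, multimodal, heavy-tailed and tail-dependent innovations. Assumptions M, S and E below give the precise conditions. Under them we prove the following.

1. Each entry of $\mathbf A$ has a rank statistic that is asymptotically $N(0,1)$ when the entry is zero and has power at distance of order $n^{-1/2}$ (Theorem 3.1).
2. Any collection of non-causality hypotheses can be tested jointly, and the graph is recovered at signal strength $C\sqrt{\log(nd)/n}$ (Corollary 3.1).
3. If a row has an entry of size at least $n^{-c_0}$, for a small constant $c_0$, all of its standardized entries are estimable at the parametric rate (Theorem 2.1).

No sparsity of the inverse covariance matrix is needed. The lag order and the number of hypotheses may grow, two extensions that Fan, Han and Park leave open. On the other hand, our growth conditions on the sparsity and on $\log d$ are stricter than theirs.

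Earlier theory for high-dimensional latent autoregressions uses Gaussian or elliptical structure (Qiu et al., 2015; Düker et al., 2023; Cordoni and Sancetta, 2024). So does the theory of copula regression (Cai and Zhang, 2018; Zhao, 2026). Granger tests that allow non-Gaussian innovations take the linear process to be observed (Hecq et al., 2019; Babii et al., 2019). Roy et al. (2023) propose algorithms for fitting (1.1).

Each equation of (1.1) is also a nonparametric transformation model. Horowitz (1996), Horowitz and Mammen (2007) and Chiappori et al. (2015) treat such models, and additive models with unknown links, in fixed dimension. Tan (2016) allows many covariates but observes them on their true scale. We know of no earlier parametric-rate result in high dimensions when the response transformation, the covariate transformations and the error law are all unknown.

Several of our tools are borrowed. Kalai (2004) learned monotone functions of additive indices in polynomial time. Our first bound on prediction error follows the calibration argument of Gopalan et al. (2023) and Gollakota et al. (2023). Our forecasts combine defensive forecasting (Vovk et al., 2005) with a Gaussian mixture bound (Abbasi-Yadkori et al., 2011). The test statistic has the form of a generalized covariance measure (Shah and Peters, 2020; Shi and Shah, 2026). The estimator uses balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021), computed sequentially in the spirit of Blackwell (1956) and Deshpande et al. (2023).

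Two further observations lead from prediction to inference. First, by monotonicity, the error of *any* probability forecast of a median exceedance has the same sign as the latent variable's deviation from that median. The test therefore has power although the regression of one series on the others is never estimated consistently. Second, an integration by parts shows that the coefficients depend Lipschitz-continuously on the model residual, with a constant free of the dimension and the sparsity.

Section 2 treats estimation and Section 3 treats inference. Section 4 concludes, and the appendix contains the proofs.

We write $[m]=\{1,\dots,m\}$ and $\ell=\log(nd)$, with $d\ge2$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ are the spectral, maximum row sum and entrywise norms. For random variables, $\|\cdot\|_q$ is the $L_q$ norm. Expectations of fitted functions are taken over a fresh observation, with the fit held fixed. Constants $c,C>0$ depend only on the fixed constants in the assumptions and procedures.

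We write $a\preceq b$ if $a\le Cn^{C'c_0}b$, where $C'$ is absolute and $c_0$ is the exponent in Assumption E. The symbol $\widetilde O(b)$ denotes a term whose modulus is $\preceq b$. A bound holds *with high probability* (w.h.p.) if, for each fixed $r$, it holds with probability $1-O((nd)^{-r})$, with constants that may depend on $r$. Throughout, $n$ is sufficiently large.

## 2 Estimation Method and Asymptotic Properties

### 2.1 The Model and Granger Causality

Let $\boldsymbol W_t=(\boldsymbol Z_{t-1}^\top,\dots,\boldsymbol Z_{t-p}^\top)^\top$, so that $\boldsymbol Z_t=\mathbf A\boldsymbol W_t+\boldsymbol E_t$. Every feature of the model may change with $n$, except the constants $\rho<1$, $\mu$ and $\kappa$ below.

**Assumption M (Latent Process).** The process is the stationary solution of (1.1), and:

(i) $\sum_h\|\mathbf A_h\|_2\le\rho$, each row of $\mathbf A$ has at most $s$ nonzero entries, and $\|\mathbf A\|_\infty\le M$, where $s,M\ge1$;

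(ii) the $\boldsymbol E_t$ are i.i.d. and centered, with $\mathbb E(\boldsymbol u^\top\boldsymbol E_t)^4\le\mu$ for all unit vectors $\boldsymbol u$;

(iii) $\boldsymbol E_t$ has a positive density $q$ such that $\log q(\boldsymbol x)+\kappa\|\boldsymbol x\|_2^2/2$ is convex.

For Gaussian innovations, (ii) and (iii) are the usual upper and lower eigenvalue bounds. Condition (iii) also holds for the sum of $N(0,\kappa^{-1}\mathbf I)$ and an arbitrary independent vector, and for independent Student or logistic coordinates. It is preserved under mixtures.

**Assumption S (Sample Information).** We observe $\boldsymbol X_1,\dots,\boldsymbol X_n$, and each $f_j$ is strictly increasing.

**Assumption E (Scaling).** There are $L,\Gamma\ge1$ such that, for every $j$, $\mathbb P(|Z_{t,j}|>L)\le1/(100s)$ and the densities of $Z_{t,j}$ and $E_{t,j}$ are at least $1/\Gamma$ on $[-ML,ML]$. Moreover,

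$$
s\,p\,\Gamma\log(nd)\le n^{c_0},
$$

where $c_0>0$ is a sufficiently small absolute constant.

Necessarily $ML\le\Gamma$. By Lemma A.1, one can always take $L\le Cs^{1/4}$ and $\Gamma\le C\exp(CM^2L^2)$. Thus, for bounded $s$, Assumption E restricts only $p$ and $\log d$. The number $\Gamma$ is polynomial in $s$ for sub-Gaussian innovations with bounded $M$, and also when the marginal innovation densities have polynomial lower bounds.

Given the past, $Z_{t,j}$ has a location family of laws indexed by $\mathbf A_{j*}\boldsymbol W_t$. Also, $\boldsymbol W_t$ has a positive density given all earlier values. Hence the conditional law of $X_{t,j}$ does not depend on the past of series $i$ exactly when $A_{h,ji}=0$ for all $h$. Granger non-causality is therefore a set of zero restrictions on $\mathbf A$.

The scales of the latent series are not identified, so we fix a normalization. Let $\psi\ge0$ be a $C^2$ function supported in $[1/4,3/4]$, with $\psi(1/2)>0$ and $\int\psi(\Phi(z))\,dz=1$. Here $\Phi$ is the standard normal distribution function. With $H_j$ the distribution function of $Z_{t,j}$, define

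$$
\sigma_j=\int\psi(H_j(z))\,dz,\qquad \Theta_{jk}=A_{jk}\,\sigma_k/\sigma_j,\qquad j\in[d],\ k\in[pd].
$$

Quantities indexed by a series are extended periodically, so that $\sigma_{k+d}=\sigma_k$. For a Gaussian series, $\sigma_j$ is the standard deviation. In that case $\boldsymbol\Theta$ is exactly the parameter of Fan, Han and Park.

**Remark 2.1 (Failure of Kendall's tau).** Let $Z_{t,1}=aZ_{t-1,2}+E_{t,1}$, $Z_{t,2}=E_{t,2}$ and $Z_{t,3}=E_{t,3}$. Take $\boldsymbol E=(\xi_1,\ \xi^3-b\xi+\delta\xi_2,\ \xi+\delta\xi_3)$ with independent standard normal $\xi,\xi_1,\xi_2,\xi_3$. Primes denote independent copies.

At $\delta=0$, Kendall's tau of $(E_2,E_3)$ is $2\mathbb P(\xi^2+\xi\xi'+\xi'^2>b)-1$. It is positive at $b=0$. It is negative at $b=2.2$, because the quadratic form is at most $\frac32(\xi^2+\xi'^2)$. Meanwhile,

$$
\mathbb E[(E_2-E_2')\operatorname{sign}(E_3-E_3')]=(5-2b)/\sqrt\pi>0\quad\text{for }0\le b\le2.2.
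$$

For small $\delta>0$, we can thus choose $b$ so that the tau is zero and this expectation is positive. The lag-zero Kendall matrix is then the identity. The tau of $(Z_{t-1,3},Z_{t,1})$ equals $\mathbb E[\{2\Phi(a(E_2-E_2')/\sqrt2)-1\}\operatorname{sign}(E_3-E_3')]$, which is positive for small $a>0$. So the Yule–Walker matrix built from Kendall's tau has a nonzero $(1,3)$ entry, although $A_{13}=0$.

### 2.2 Preliminary Estimators

Fix a row $j$ and write $\boldsymbol a=\mathbf A_{j*}^\top$.

**Step 1 (Ranks).** Put $n_1=\lfloor n/3\rfloor$, $\tau=\lceil p\ell^2\rceil$ and $N=\lfloor n/(18\tau)\rfloor$. The observation at time $t$ is $(\boldsymbol X_t,\dots,\boldsymbol X_{t-p})$. Divide the observations at times $n_1+\tau,n_1+2\tau,\dots,n_1+5N\tau$ into five *training samples* of size $N$. The last $n_1$ times form the *evaluation sample*.

Let $J$ be the largest power of two not exceeding $N/\ell^2$. For each series $l$, let $x_{l,i}$ be the $\lfloor in_1/J\rfloor$-th order statistic of its first $n_1$ values, for $1\le i<J$. These points cut the line into $J$ right-closed cells. For $l\in[pd]$, let $V_l\in[J]$ be the cell of the observed counterpart of $W_{t,l}$.

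Attach to each observation a threshold index $V_0$, and put

$$
\boldsymbol V=(V_0,V_1,\dots,V_{pd}),\qquad B=\mathbb 1(X_{t,j}>x_{j,V_0}).
$$

We use either the *median threshold* $V_0=J/2$ or a *random threshold*. The latter is drawn independently and uniformly from the integers in $[\epsilon_0J,(1-\epsilon_0)J]$, for a small constant $\epsilon_0$. If $z_{l,i}=f_l^{-1}(x_{l,i})$ and $G$ is the distribution function of $-E_{t,j}$, then

$$
F:=\mathbb E(B\mid\boldsymbol W,V_0)=G(I),\qquad I:=\boldsymbol a^\top\boldsymbol W-z_{j,V_0}. \tag{2.1}
$$

**Step 2 (A forecasting rule).** A *dictionary* $\mathcal D$ is a finite set of vector-valued functions $\boldsymbol\phi(\boldsymbol V,u)$, with entries in $[-1,1]$, that are continuous in $u\in[0,1]$. Given data $(\boldsymbol V_r,B_r)$ and forecasts $u_r$, put $\boldsymbol\phi_r=\boldsymbol\phi(\boldsymbol V_r,u_r)$ and

$$
\mathcal K_i=\frac1{|\mathcal D|}\sum_{\boldsymbol\phi\in\mathcal D}\mathbb E_{\boldsymbol\beta}\exp\Big[\sum_{r\le i}\Big\{(B_r-u_r)\boldsymbol\beta^\top\boldsymbol\phi_r-\tfrac18(\boldsymbol\beta^\top\boldsymbol\phi_r)^2\Big\}\Big],
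$$

where $\boldsymbol\beta$ is centered Gaussian with covariance $N^{10}\mathbf I$.

Let $\mathcal K_i^b(u)$ be the value that $\mathcal K_i$ would take if $(\boldsymbol V_i,u_i,B_i)=(\boldsymbol V,u,b)$. Define $P_i(\boldsymbol V)$ to be $0$ if $\mathcal K_i^1(0)\le\mathcal K_i^0(0)$. Otherwise define it to be $1$ if $\mathcal K_i^1(1)\ge\mathcal K_i^0(1)$. In the remaining case, take a root of $\mathcal K_i^1=\mathcal K_i^0$. Set $u_i=P_i(\boldsymbol V_i)$. The *fitted forecast* is $N^{-1}\sum_{i\le N}P_i$.

**Step 3 (Screening).** Use sample 1 and the median threshold. Fit $P^{(0)}$ with the dictionary of scalar functions

$$
\mathbb 1(V_l>i)\quad(l\in[pd],\ 0\le i<J),\qquad \min\{1,(Nu-i)_+\}\quad(0\le i<N).
$$

Fit $P^{(l)}$ in the same way without coordinate $l$. Let $\widehat S$ contain those $l$ for which the mean squared error of $P^{(l)}$ on sample 2 exceeds that of $P^{(0)}$ by more than $N^{-1/3}$. Define the trimming indicator

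$$
\chi=\mathbb 1(i_0<V_l\le J-i_0\text{ for all }l\in\widehat S),\qquad i_0=\lfloor J/(16\max\{|\widehat S|,1\})\rfloor .
$$

**Step 4 (Pilot).** For a power of two $K\le J$, divide $[J]$ into $K$ equal groups of consecutive integers. Let $\boldsymbol h_K(u)$ be the vector of piecewise linear hat functions with knots $0,1/K,\dots,1$. Let $\boldsymbol\phi_K(\boldsymbol V,u)$ stack $\boldsymbol h_K(u)$ and the group indicators of each $V_l$, $l\in\widehat S\cup\{0\}$.

On sample 3, fit $P$ with the dictionary consisting of $\chi\boldsymbol\phi_K$, for one $K\asymp N^{4/15}$, and the scalars $\chi\mathbb 1(V_l>i)$, $l\in[pd]$, $0\le i<J$. For $k\notin\widehat S$, the *pilot without $k$* omits the scalars with $l=k$.

**Proposition 2.1.** Under Assumptions M, S and E, the following hold w.h.p.

(i) $\widehat S\subseteq\{l:a_l\ne0\}$, and $|a_l|\le CN^{-1/6}$ for $l\notin\widehat S$.

(ii) For either threshold, $\mathbb E\chi(F-P)^2\preceq N^{-8/15}$. For the pilot without $k$, the bound is $N^{-8/15}+a_k^2$.

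Since $8/15>1/2$, terms that are quadratic in the pilot error will be negligible.

### 2.3 A De-biased Estimator

Equation (2.1) says that an additive function of the coordinates equals $G^{-1}(F)$. This relation is linear in the unknown functions. Consider tuples $v=(m_0,\dots,m_{pd},\eta)$, with $m_l:[J]\to\mathbb R$ and $\eta(u)=\sum_{r=0}^N\gamma_r(1+r)^{-2}\cos(\pi ru)$.

Use the random threshold and its pilot $P$. For a small constant $\epsilon_1$, put $\omega(u)=\{(u-\epsilon_1)_+(1-\epsilon_1-u)_+\}^2$, and define

$$
\varrho_v(u)=\sum_{l\ge1}m_l(V_l)-m_0(V_0)-\eta(u),\qquad R_v=\chi\,\omega(P)\varrho_v(P),
$$

$$
\widetilde R_v=R_v-\chi\,\omega(P)\eta'(P)(B-P),\qquad \mathsf S_l(v)=\sum_{i<J}\psi(i/J)\{m_l(i+1)-m_l(i)\}.
$$

The second term of $\widetilde R_v$ removes the first-order effect of the pilot error. The functional $\mathsf S_l$ is a sample version of the scale used to define $\boldsymbol\Theta$.

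**Step 5 (Initial fit).** Let $\mathcal V_0$ be the space of tuples with $m_l=0$ for $l\notin\widehat S\cup\{0\}$, normed by

$$
|v|=\sum_l\Big\{\|m_l\|_\infty+J\max_i|m_l(i+1)-m_l(i)|\Big\}+\max_r(1+r)|\gamma_r|.
$$

With $\widehat{\mathbb E}$ the mean over sample 4, solve the linear program

$$
\widehat v\in\arg\min\big\{\widehat{\mathbb E}|R_v|+N^{-1/6}|v|:\ v\in\mathcal V_0,\ \mathsf S_0(v)=1\big\}.
$$

**Step 6 (Directions to be balanced).** Take a power of two $K_1\asymp N^{1/60}$. Let $\mathcal V_1$ consist of the $v\in\mathcal V_0$ such that $\mathsf S_0(v)=0$, each $m_l$ is constant on the $K_1$ groups, and $\gamma_r=0$ for $r>K_1$. Let $|v|_2$ be the Euclidean norm of the vector of group values and $\gamma_r$'s. Put $\mathcal Q(v)=\widehat{\mathbb E}\widetilde R_v^2+K_1^{-3}|v|_2^2$.

Let $\Pi$ subtract $\mathsf S_0(v)\mathbb 1(i>J/2)/\psi(1/2)$ from $m_0(i)$, so that $\mathsf S_0(\Pi v)=0$. The set $\mathcal A$ consists of a $\mathcal Q$-orthonormal basis of $\mathcal V_1$, together with the images under $\Pi$ of all tuples whose only nonzero component is one of the following:

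- $m_l$ equal to $\sqrt{K_1}$ times the indicator of an interval inside one group, with $l\in\widehat S\cup\{0\}$;
- $\gamma_r=\sqrt{K_1}$, with $K_1<r\le N$;
- $m_l=\mathbb 1(\cdot>i)$, with $l\in[pd]\setminus\widehat S$ and $0\le i<J$.

**Step 7 (Weights and correction).** Fix $k\in[pd]$ and a large constant $C_w$. Start from $\Upsilon_0=0$ and pass through sample 5, setting

$$
v^{(i)}=\sum_{v\in\mathcal A}\sinh\{\Upsilon_{i-1}(v)/\sqrt N\}\,v,\qquad w_i(\boldsymbol V)=-C_w\operatorname{sign}R_{v^{(i)}}(\boldsymbol V),
$$

$$
\Upsilon_i(v)=\Upsilon_{i-1}(v)+w_i(\boldsymbol V_i)\widetilde R_v(\boldsymbol V_i,B_i)-\mathsf S_k(v).
$$

With $w=N^{-1}\sum_iw_i$, the estimator is

$$
\widetilde\Theta_{jk}=\mathsf S_k(\widehat v)-\frac1{n_1}\sum_{t>n-n_1}w(\boldsymbol V_t)\widetilde R_{\widehat v}(\boldsymbol V_t,B_t).
$$

All steps use the data only through within-series ranks. They take time polynomial in $n$ and $d$; the root search in Step 2 is discussed after Lemma A.4.

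### 2.4 Rate of Convergence

**Theorem 2.1.** There are choices of $\epsilon_0,\epsilon_1,C_w$, depending only on $(\rho,\mu,\kappa,\psi)$, with the following property. Suppose Assumptions M, S and E hold and $\max_l|A_{jl}|\ge n^{-c_0}$. Then, for every $k\in[pd]$ and $1\le x\le5\log(nd)$,

$$
\mathbb P\big(|\widetilde\Theta_{jk}-\Theta_{jk}|>C\sqrt{x/n}\big)\le Ce^{-x}.
$$

The constant $C$ does not depend on $d,p,s,M,\Gamma$ or the $f_j$.

The condition on the row holds, for example, if series $j$ has a non-vanishing coefficient on its own lag. The entry being estimated may be zero or arbitrarily small.

## 3 Inference on Granger Causality

### 3.1 A Test Statistic and its Asymptotic Normality

Testing needs no lower bound on the row. Fix $(j,k)$ and use the median threshold. If $k\in\widehat S$, set $U_{jk}=\infty$. Otherwise proceed as follows.

**Step 1.** Let $P$ be the pilot without $k$, and put $B'=\mathbb 1(V_k>J/2)$.

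**Step 2.** On sample 4, fit a forecast $Q$ of $B'$ with the dictionary

$$
\chi\,\boldsymbol h_{K'}(P)\otimes\boldsymbol\phi_K(\boldsymbol V,P),\qquad \chi\,\boldsymbol h_{K'}(P)\mathbb 1(V_l>i).
$$

Here $K,K'\le J$ range over the powers of two, $l\in[pd]\setminus\{k\}$, and $0\le i<J$. None of $\chi$, $P$, $Q$ depends on $V_k$.

**Step 3.** On the evaluation sample, compute

$$
\xi_t=\chi_t(B_t-P_t)(B_t'-Q_t),\qquad U_{jk}=\sum_t\xi_t\Big/\Big(\sum_t\xi_t^2\Big)^{1/2},
$$

where the subscript $t$ denotes evaluation at time $t$, and $0/0=0$.

**Theorem 3.1.** Under Assumptions M, S and E, the following hold uniformly over the model, the pair $(j,k)$, and $0\le x\le3\sqrt{\log(nd)}$.

(i) If $A_{jk}=0$, then $U_{jk}$ converges in distribution to $N(0,1)$, and

$$
\mathbb P(|U_{jk}|>x)\le\{2+o(1)\}e^{-x^2/2}.
$$

(ii) For any value of $A_{jk}$,

$$
\mathbb P\big(|U_{jk}|<c\sqrt n\,|A_{jk}|-x\big)\le3e^{-x^2/2}.
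$$

### 3.2 Tests for Granger non-Causality and Estimation of the Graph

Let $\widehat{\mathcal E}=\{(j,k):|U_{jk}|>3\sqrt{\log(nd)}\}$ and $\widehat\Theta_{jk}=\widetilde\Theta_{jk}\mathbb 1\{(j,k)\in\widehat{\mathcal E}\}$.

**Corollary 3.1.** Suppose Assumptions M, S and E hold.

(i) Let $\mathcal H$ be any set of entries, and fix $\alpha\in(0,1)$. Reject the hypothesis that all these entries vanish when $\max_{\mathcal H}|U_{jk}|>\sqrt{2\log(2|\mathcal H|/\alpha)}$. This test has size at most $\alpha+o(1)$. Its power tends to one if $n\max_{\mathcal H}A_{jk}^2/\log(2|\mathcal H|)\to\infty$.

(ii) With probability $1-O((nd)^{-2})$, the set $\widehat{\mathcal E}$ contains no zero entry and contains every entry with $|A_{jk}|\ge C\sqrt{\log(nd)/n}$.

(iii) Suppose also that every nonzero row has an entry of modulus at least $n^{-c_0}$. Then, with the tuning of Theorem 2.1 and with probability $1-O((nd)^{-2})$,

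$$
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\max}\le C\sqrt{\frac{\log(nd)}n},\qquad \|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_\infty\le Cs\sqrt{\frac{\log(nd)}n}.
$$

**Remark 3.1 (Optimality).** Suppose that $\boldsymbol Z_t$ is observed, $\boldsymbol E_t\sim N(0,\mathbf I)$, $p=1$, and $\mathbf A=\frac12\mathbf e_1\mathbf e_1^\top+\gamma\mathbf e_1\mathbf e_k^\top$ for an unknown $k\ge2$. The Kullback–Leibler divergence to the model with $\gamma=0$ is at most $n\gamma^2/2$. By Pinsker's inequality, $\gamma=o(n^{-1/2})$ is undetectable even when $k$ is known. By Fano's inequality, $k$ cannot be recovered consistently when $\gamma=c\sqrt{\log d/n}$ and $d\to\infty$. Hence the rate for a single entry is optimal. The graph recovery and max-norm rates are optimal whenever $d$ is at least a power of $n$.

## 4 Concluding Remarks

Under Assumptions M, S and E, normality can be dropped from the latent autoregression without changing the rates for testing a coefficient or recovering the graph. The same is true of entrywise estimation in rows that are not too small.

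Three limitations remain. We have not optimized $c_0$, and the procedures are designed to establish rates; their finite-sample behavior is not studied here. We make no claim of efficiency in the constants. Finally, Theorem 2.1 does not cover nonzero rows whose entries are all below $n^{-c_0}$, although the tests do.

## A Proofs

By Assumption E, each of $s,p,M,L,\Gamma,\ell,\tau,n/N,n/J$ is $\preceq1$. For given $\gamma>\gamma'$, a term $\widetilde O(N^{-\gamma})$ is $o(n^{-\gamma'})$ once $c_0$ is small enough. We use this for finitely many numerical pairs $(\gamma,\gamma')$, which determines $c_0$.

We also use the inequality of Freedman (1975). If a martingale $\mathcal M$ has increments bounded by $b$ and predictable variation $\langle\mathcal M\rangle$, then

$$
\mathbb P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le y)\le2\exp\{-x^2/(2y+2bx/3)\}.
$$

### A.1 Technical Lemmas

**Lemma A.1.** Under Assumption M, the following hold.

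(i) $\|\boldsymbol u^\top\boldsymbol W\|_4\le C\|\boldsymbol u\|_2$ for all $\boldsymbol u$.

(ii) Let $f$ be the density of $E_{t,j}$ or $Z_{t,j}$, or the conditional density of $W_l$ given $\boldsymbol W_{-l}$. Then $f$, $|f'|$ and the total variation of $f'$ are at most $C$, and

$$
f(x+h)\ge cf(x)^2e^{-Ch^2}. \tag{A.1}
$$

In particular, if $f$ has a bounded second moment, then $f(z)\ge ce^{-Cz^2}$.

(iii) The joint law of $(\boldsymbol Z_r)_{r\le t}$ and $(\boldsymbol Z_r)_{r\ge t+\tau-p}$ is within total variation distance $\beta_n:=Cp\sqrt d\,\rho^{\ell^2-2}$ of the product of its two marginals.

*Proof.* (i) Write $\boldsymbol Z_t=\sum_h\boldsymbol\Psi_h\boldsymbol E_{t-h}$. The Neumann series gives $\sum_h\|\boldsymbol\Psi_h\|_2\le(1-\rho)^{-1}$. By Young's inequality, $\boldsymbol u^\top\boldsymbol W_t=\sum_h\boldsymbol b_h^\top\boldsymbol E_{t-h}$ with $\sum_h\|\boldsymbol b_h\|_2^2\le C\|\boldsymbol u\|_2^2$. The fourth moment of this sum is at most $3\mu(\sum_h\|\boldsymbol b_h\|_2^2)^2$.

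(ii) Call a density $\kappa$-regular if it satisfies M(iii). Shifts and conditioning on coordinates preserve this property. So do mixing and marginalization, because mixtures of log-convex functions are log-convex.

Given earlier values, the innovations $(\boldsymbol E_{t-1},\dots,\boldsymbol E_{t-p})$ are an invertible affine function of $\boldsymbol W_t$ whose linear part has norm at most 2. Thus $\boldsymbol W_t$ is $4\kappa$-regular, both conditionally and unconditionally. So every $f$ in the statement is $\kappa'$-regular with $\kappa'=4\kappa$.

If $b$ is the right derivative of $\log f$ at $x$, then

$$
f(x+h)\ge f(x)e^{bh-\kappa'h^2/2}.
$$

Integrating over $h$ gives $f(x)\le Ce^{-b^2/(2\kappa')}$, which bounds both $f$ and $|f'|=|b|f$. Substituting $bh\ge-b^2/(2\kappa')-\kappa'h^2/2$ gives (A.1). Finally, $f''\ge-\kappa'f$ as a distribution. So $f'+\kappa'\int_{-\infty}^{\cdot}f$ is bounded and nondecreasing, which bounds the variation of $f'$.

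(iii) Given $\boldsymbol W_{t+1}=\boldsymbol x$, the law of $\boldsymbol W_{t+\tau}$ is a shift of a fixed $\kappa'$-regular density $f$. The shift is linear in $\boldsymbol x$ and has norm at most $\sqrt p\,\rho^{\lfloor(\tau-1)/p\rfloor}\|\boldsymbol x\|_2$.

Regularity gives $f(\boldsymbol y+\boldsymbol h)f(\boldsymbol y-\boldsymbol h)\ge f(\boldsymbol y)^2e^{-\kappa'\|\boldsymbol h\|_2^2}$. The two shifted densities therefore have Hellinger affinity at least $e^{-\kappa'\|\boldsymbol h\|_2^2/2}$, and total variation distance at most $C\|\boldsymbol h\|_2$. Average over two independent stationary starting points and use the Markov property. ∎

The number $\beta_n$ is smaller than every negative power of $nd$. By (iii), we may therefore treat the first $n_1$ values, the $5N$ training observations and the evaluation sample as mutually independent.

Note that $\|\boldsymbol a\|_2\le1$. By (i), there is a constant $C_1$ such that, for every $l$, the event

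$$
\mathcal G_l=\{\mathbb E(W_l^2\mid\boldsymbol W_{-l})\le C_1,\ |\boldsymbol a_{-l}^\top\boldsymbol W_{-l}|\le C_1\}
$$

has probability at least $3/4$. On $\mathcal G_l$, the conditional density of $W_l$ is at least $ce^{-Cz^2}$.

**Lemma A.2.** Let $\phi_t$ be a fixed function of $(\boldsymbol Z_t,\boldsymbol W_t,V_{0,t})$ with $|\phi_t|\le b$. Suppose $\operatorname{Var}(\sum_{t=1}^m\phi_t)\le my$ for $m\le\tau$; the choice $y=\tau\mathbb E\phi_t^2$ is always valid. For $x\ge1$, the mean of $n_1$ consecutive terms is within $C(\sqrt{yx/n}+b\tau x/n)$ of $\mathbb E\phi_t$, with probability at least $1-4e^{-x}-n\beta_n$.

*Proof.* Form blocks of length $\tau$. By Lemma A.1(iii), the odd blocks can be treated as independent, and so can the even blocks. Apply Bernstein's inequality to each family. ∎

**Lemma A.3.** W.h.p., every cell has probability between $1/(2J)$ and $2/J$.

*Proof.* For each series, cut the line into $10J$ intervals of equal probability. We have $J\tau\ell/n\to0$. So by Lemma A.2, w.h.p. all the intervals have empirical mass $\{1+o(1)\}/(10J)$. A cell has empirical mass $\{1+o(1)\}/J$. It therefore contains at most ten of the intervals and meets at least ten. ∎

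From now on we condition on such a grid. The points $z_{l,i}$ are bounded when $i/J$ is bounded away from 0 and 1, and the latent cells there have length of order $1/J$.

Let $\overline W_l$ be the right endpoint of the latent cell of $W_l$, clipped to $[-N^{1/8},N^{1/8}]$. By Lemmas A.1(i) and A.3,

$$
\mathbb E|W_l-\overline W_l|\preceq N^{-3/8},\qquad \overline W_l=\sum_{i=0}^{J-1}c_{li}\mathbb 1(V_l>i)\ \text{ with }\sum_i|c_{li}|\le3N^{1/8}. \tag{A.2}
$$

**Lemma A.4.** Run the forecasting rule on $N$ i.i.d. observations, with $|\mathcal D|\le(nd)^4$. Let $\nu$ be an independent uniform index in $[N]$. Fix $\phi=\boldsymbol\beta^\top\boldsymbol\phi$, where $\boldsymbol\phi\in\mathcal D$ has dimension $D\le N^3$ and $\|\boldsymbol\beta\|_2\le N^3$. Then w.h.p.

$$
|\mathbb E(B-P_\nu)\phi(\boldsymbol V,P_\nu)|\preceq\|\phi(\boldsymbol V,P_\nu)\|_2\sqrt{D/N}+\|\phi\|_\infty D/N+1/N.
$$

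*Proof.* Hoeffding's lemma gives $u\mathcal K_i^1(u)+(1-u)\mathcal K_i^0(u)\le\mathcal K_{i-1}$ for every $u$. In each of the three cases of the rule, this forces $\mathcal K_i\le\mathcal K_{i-1}$ for both outcomes. Hence $\mathcal K_N\le1$.

Put $\boldsymbol s=\sum_i(B_i-u_i)\boldsymbol\phi_i$ and $\mathbf M=N^{-10}\mathbf I+\frac14\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$. Evaluating the Gaussian integral gives

$$
\det(N^{10}\mathbf M)^{-1/2}\exp(\boldsymbol s^\top\mathbf M^{-1}\boldsymbol s/2)\le|\mathcal D|.
$$

Since $\log\det(N^{10}\mathbf M)\le D\log(1+N^{11})$, we obtain $\boldsymbol s^\top\mathbf M^{-1}\boldsymbol s\le CD\ell$. With $\phi_i=\boldsymbol\beta^\top\boldsymbol\phi_i$, Cauchy–Schwarz yields

$$
\Big|\sum_i(B_i-u_i)\phi_i\Big|^2\le CD\ell\Big(\sum_i\phi_i^2+N^{-4}\Big).
$$

The conditional means of $(B_i-u_i)\phi_i$ sum to $N\mathbb E(B-P_\nu)\phi$. Those of $\phi_i^2$ sum to $y=N\|\phi(\boldsymbol V,P_\nu)\|_2^2$. Apply Freedman's inequality, with a union bound over the $O(\log N)$ dyadic ranges of $\max\{y/\|\phi\|_\infty^2,1\}$. W.h.p., the first sum is within $C(\sqrt{y\ell}+\|\phi\|_\infty\ell)$ of its compensator, and $\sum_i\phi_i^2\le2y+C\|\phi\|_\infty^2\ell$. These three bounds give the claim. ∎

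The Gaussian integrals are explicit. For our dictionaries, $\log\mathcal K_i^b(u)$ has a Lipschitz constant polynomial in $nd$. So $O(\ell)$ bisection steps ensure $\mathcal K_i\le(1+1/N)\mathcal K_{i-1}$, and the lemma is unaffected.

### A.2 Proofs in Section 2

#### A.2.1 Proof of Proposition 2.1

**Step 1: screening.** Consider a forecast in the screening step that retains every $l$ with $a_l\ne0$. Clip $G^{-1}$ to $[-N^{1/8},N^{1/8}]$, and let $\bar\eta$ interpolate the result linearly at the points $i/N$. Then $\bar\eta$ is a combination of the constant and the ramps, with absolute coefficients summing to at most $3N^{1/8}$.

Put $P'=G(\bar\eta(P_\nu))$. The fourth moment bound gives $|P'-P_\nu|\le CN^{-1/2}$. Since $G$ is increasing and Lipschitz,

$$
c\,\mathbb E(F-P')^2\le\mathbb E(F-P')\{I-\bar\eta(P_\nu)\}\le\mathbb E(B-P_\nu)\{I-\bar\eta(P_\nu)\}+CN^{-3/8}\preceq N^{-3/8}.
$$

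The last bound uses (A.2) and Lemma A.4 for each scalar in the dictionary. By Jensen's inequality, $\|F-P^{(l)}\|_2^2\preceq N^{-3/8}$ for $l=0$ and for every $l$ with $a_l=0$.

For any $l\ge1$, the forecast $P^{(l)}$ is a function of $\boldsymbol W_{-l}$. The lower bounds on $G'$ and on the conditional density on $\mathcal G_l$ give

$$
\|F-P^{(l)}\|_2^2\ge\mathbb E\operatorname{Var}(F\mid\boldsymbol W_{-l})\ge ca_l^2.
$$

By Hoeffding's inequality, w.h.p. each validation error equals $\mathbb EF(1-F)+\|F-P^{(l)}\|_2^2+\widetilde O(N^{-1/2})$. This proves (i).

**Step 2: trimming.** Lemma A.3 gives $\mathbb E\chi\ge3/4$. Each discarded tail has probability at least $1/(64s)$. So the retained latent cells lie in $[-L,L]$ and have length at most $2\Gamma/J$. Write

$$
I=I_0+\zeta,\qquad I_0=\sum_{l\in\widehat S}a_lW_l-z_{j,V_0}.
$$

Then $\|\zeta\|_4\preceq N^{-1/6}$. When $\chi=1$, we have $|I_0|\le L'-1$ with $L'=ML+C$. By Assumption E and (A.1), $G'\ge c\Gamma^{-2}$ on $[-L',L']$.

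Let $\eta_0=G^{-1}$ on $G([-L',L'])$, extended linearly to a $C^1$ function on $[0,1]$. Then $\eta_0'\ge c$, and $|\eta_0|,\eta_0',|\eta_0''|\preceq1$. Since $\eta_0(F)=I$ when $\chi=1$ and $|\zeta|\le1$,

$$
\mathbb E\chi|\eta_0(F)-I|\preceq\mathbb E\zeta^4\preceq N^{-2/3}. \tag{A.3}
$$

Put $D(u)=I_0-\eta_0(u)$. Approximate the latent coordinates by step functions and interpolate $\eta_0$. This gives, for each $K$, a function $D_K$ in the span of $\boldsymbol\phi_K$, with coefficients $\widetilde O(1)$, such that

$$
\chi|D-D_K|\preceq1/K,\qquad \chi|D(u)|\preceq\chi|F-u|+|\zeta|. \tag{A.4}
$$

The second bound uses $I_0=\eta_0(G(I_0))$ on $\{\chi=1\}$.

**Step 3: the pilot.** Put $e^2=\mathbb E\chi(F-P_\nu)^2$. Then

$$
ce^2\le\mathbb E\chi(F-P_\nu)\{\eta_0(F)-\eta_0(P_\nu)\}.
$$

The expression in braces equals $D_K+(D-D_K)+\zeta+\{\eta_0(F)-I\}$, evaluated at $u=P_\nu$. In the sense of $\preceq$, the four contributions are bounded as follows:

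- the first by $\sqrt{K/N}\,(e+N^{-1/6})+K/N$, using Lemma A.4 and (A.4);
- the second by $e/K$;
- the third by $N^{-1/6-3/8}$, using (A.2) and Lemma A.4, plus $|a_k|e$ if coordinate $k$ is omitted;
- the fourth by $N^{-2/3}$, using (A.3).

With $K\asymp N^{4/15}$, this gives $e^2\preceq N^{-8/15}$, plus $a_k^2$ if $k$ is omitted. Jensen's inequality completes the proof. ∎

#### A.2.2 Stability of the Coefficients

For the rest of Section A.2, assume $\|\boldsymbol a\|_\infty\ge n^{-c_0}$, and condition on the conclusions of Proposition 2.1. Put $\|v\|_*=\sum_l\|m_l\|_\infty+\sum_r|\gamma_r|$. Then $\|\eta\|_{C^2}\le C\|v\|_*$, and $\|v\|_*\preceq|v|$ on $\mathcal V_0$.

Let $\psi_l$ be the piecewise linear function with $\psi_l(z_{l,i})=\psi(i/J)$. It is $C$-Lipschitz and supported in $[z_{l,J/4},z_{l,3J/4}]\subseteq[-C_2,C_2]$ for a constant $C_2$. Its integral $\widehat\sigma_l$ lies in $[c,C]$. Regard $m_l$ as a step function on the latent cells, using the cells of series $j$ for $m_0$. Then

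$$
\mathsf S_l(v)=\int\psi_l\,dm_l\quad(l\ge1),\qquad \mathsf S_0(v)=\int\psi_j\,dm_0.
$$

Choose $\epsilon_1$ so small that $\Omega:=\omega\circ G$ is at least a positive constant on $[-C_1-2C_2,C_1+2C_2]$. The support of $\Omega$ lies in $[-C_3,C_3]$ for a constant $C_3$.

Let $\widetilde y$ be uniform on the latent cell of series $j$ with index $V_0$. Its density is bounded. Choose $\epsilon_0$ so small that this density is also bounded below on $[-C_1-C_2-C_3,\ C_1+C_2+C_3]$. By Lemmas A.1 and A.3, both choices can be made uniformly over the model.

**Lemma A.5.** There is a constant $C_4$ such that every $v$ with $\mathsf S_0(v)=0$ satisfies

$$
|\mathsf S_k(v)|\le C_4\mathbb E|R_v|+\widetilde O(N^{-8/15}\|v\|_*)\qquad\text{for all }k\in[pd], \tag{A.5}
$$

$$
\mathbb E\chi\,\omega(P)|\eta'(P)(F-P)|\le\tfrac12\mathbb E|R_v|+\widetilde O(N^{-8/15}\|v\|_*), \tag{A.6}
$$

$$
\mathbb E\widetilde R_v^2\preceq\|v\|_*\mathbb E|R_v|+N^{-8/15}\|v\|_*^2. \tag{A.7}
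$$

*Proof.* Put $\widetilde F=G(\boldsymbol a^\top\boldsymbol W-\widetilde y)$ and $\widetilde\eta=\eta\circ G$, and define

$$
\mathcal R=\mathbb E\chi\,\omega(\widetilde F)|\varrho_v(\widetilde F)|,\qquad \mathcal T=\|\chi\,\omega(\widetilde F)\eta'(\widetilde F)\|_2.
$$

**Step 1.** Fix a value of $\boldsymbol W_{-k}$ in $\mathcal G_k$ that meets the trimming conditions for $l\ne k$. Such values have probability at least $1/2$. Put $b=\boldsymbol a_{-k}^\top\boldsymbol W_{-k}$. As a function of $(\widetilde y,W_k)=(y,z)$, the residual $\varrho_v(\widetilde F)$ is

$$
r=\text{constant}+m_k(z)-m_0(y)-\widetilde\eta(b+a_kz-y).
$$

The operator $\partial_z+a_k\partial_y$ annihilates the last term. For $\varphi=\psi_j(y)\psi_k(z)$, integration by parts gives

$$
\iint r\,(\partial_z+a_k\partial_y)\varphi\,dy\,dz=-\widehat\sigma_j\mathsf S_k(v)+a_k\widehat\sigma_k\mathsf S_0(v)=-\widehat\sigma_j\mathsf S_k(v).
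$$

On the support of $\varphi$, we have $\chi=1$ and $\omega(\widetilde F)\ge c$, and the conditional density of $(\widetilde y,W_k)$ is at least $c$. Averaging over $\boldsymbol W_{-k}$ gives

$$
|\mathsf S_k(v)|\le C\mathcal R. \tag{A.8}
$$

**Step 2.** Now choose $k$ with $|a_k|=\|\boldsymbol a\|_\infty$. Change variables to $(u,z)$, where $u=b+a_kz-y$. In these variables, $\partial_z+a_k\partial_u$ annihilates the $m_0$ term. For $\varphi=\Omega(u)^2\widetilde\eta'(u)\psi_k(z)$,

$$
\iint r\,(\partial_z+a_k\partial_u)\varphi\,du\,dz=a_k\widehat\sigma_k\int\Omega^2(\widetilde\eta')^2-\mathsf S_k(v)\int\Omega^2\widetilde\eta'.
$$

Since $G'$ is bounded and Lipschitz, $|\nabla\varphi|\le C\|v\|_*\Omega$. By the choice of $\epsilon_0$, the conditional density is again bounded below on the support of $\varphi$. Averaging and using (A.8), we get $\|\boldsymbol a\|_\infty\int\Omega^2(\widetilde\eta')^2\le C\|v\|_*\mathcal R$.

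The density of $\widetilde y$ is bounded, and $G'\ge c$ on the support of $\Omega$. Hence

$$
\mathcal T^2\le C\int\Omega^2(\widetilde\eta')^2\preceq\|v\|_*\mathcal R. \tag{A.9}
$$

**Step 3.** Let $e$ be the larger of $\|\chi(F-P)\|_2$ and $\|\chi(\widetilde F-P)\|_2$. Since $|\widetilde F-F|\le C/J$, we have $e^2\preceq N^{-8/15}$. Because $\sqrt\omega$ is Lipschitz, $\omega(\widetilde F)\le2\omega(P)+C(\widetilde F-P)^2$. Expanding $\eta$ at $\widetilde F$ gives

$$
\mathcal R\le2\mathbb E|R_v|+e\mathcal T+Ce^2\|v\|_*.
$$

By (A.9), $e\mathcal T\le\mathcal R/8+\widetilde O(e^2\|v\|_*)$. Thus $\mathcal R\le4\mathbb E|R_v|+\widetilde O(e^2\|v\|_*)$, and (A.5) follows from (A.8).

The function $\omega\eta'$ is $C\|v\|_*$-Lipschitz, so $\|\chi\,\omega(P)\eta'(P)\|_2\le\mathcal T+Ce\|v\|_*$. Cauchy–Schwarz now gives (A.6). The same bound, together with (A.9) and $R_v^2\le C\|v\|_*|R_v|$, gives (A.7). ∎

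#### A.2.3 Proof of Theorem 2.1

**Step 1: the true tuple.** Let $\eta_1$ be $G^{-1}$ times a smooth cutoff that equals one on $[\epsilon_1/2,1-\epsilon_1/2]$ and vanishes outside $[\epsilon_1/4,1-\epsilon_1/4]$. By Lemma A.1(ii), $\eta_1''$ has bounded variation. The cosine coefficients of $\eta_1$ are therefore $O(r^{-3})$. Its truncation $\eta^*$ at degree $N$ has $|\gamma_r|\le C/(1+r)$ and $\|\eta^*-\eta_1\|_{C^1}\le C/N$.

Complete the tuple $v^*$ by setting $m_l^*=a_l\overline W_l$ and $m_0^*(i)=z_{j,i}$. Modify $m_0^*$ outside the threshold range, and $m_l^*$ for $l\in\widehat S$ outside the retained cells, by extending them as constants. This changes neither $\widetilde R_{v^*}$ nor any $\mathsf S_l(v^*)$.

We have $\mathsf S_0(v^*)=\widehat\sigma_j+O(1/J)$ and $\mathsf S_k(v^*)=a_k\widehat\sigma_k+O(1/J)$. So $v^\circ=v^*/\mathsf S_0(v^*)$ satisfies

$$
\mathsf S_0(v^\circ)=1,\qquad \mathsf S_k(v^\circ)=a_k\widehat\sigma_k/\widehat\sigma_j+O(1/J). \tag{A.10}
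$$

On $\{\chi=1\}$, the screened coordinates are discretized with error $\widetilde O(1/J)$. The remaining coordinates are handled by (A.2). Thus, up to an $L_1$ error $\widetilde O(N^{-13/24})$,

$$
\mathbb E(\widetilde R_{v^*}\mid\boldsymbol W,V_0)=\chi\,\omega(P)\{I-\eta_1(P)-\eta_1'(P)(F-P)\}.
$$

If $F\in[\epsilon_1/2,1-\epsilon_1/2]$, then $I=\eta_1(F)$, and the expression in braces is $O((F-P)^2)$. Otherwise $|F-P|\ge\epsilon_1/2$ wherever $\omega(P)>0$, and on $\{\chi=1\}$ the expression has modulus at most $C+L'+\zeta^4$. Therefore

$$
\|\mathbb E(\widetilde R_{v^\circ}\mid\boldsymbol W,V_0)\|_1\preceq N^{-8/15}. \tag{A.11}
$$

Write $v^\circ=v_S+v_W$, where $v_W$ contains the components $m_l$ with $l\in[pd]\setminus\widehat S$. Then $v_S\in\mathcal V_0$ and $|v_S|\preceq1$. By (A.11) and Proposition 2.1, both $R_{v_S}$ and $\mathbb E(\widetilde R_{v_S}\mid\boldsymbol W,V_0)$ have $L_1$ norm $\preceq N^{-1/6}$.

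**Step 2: the initial fit.** For $|v|\le1$, expand each $m_l$ in the indicators of half-lines. Then $R_v$ is a combination of polynomially many fixed functions bounded by one, with absolute coefficients summing to at most $C$. Symmetrization, contraction and the bounded differences inequality give, w.h.p.,

$$
\sup_{|v|\le1}\big|\widehat{\mathbb E}|R_v|-\mathbb E|R_v|\big|\le C\sqrt{\ell/N}.
$$

Comparing the objective at $\widehat v$ and at $v_S$ shows that $|\widehat v|\preceq1$ and $\mathbb E|R_{\widehat v}|\preceq N^{-1/6}$. Put $\Delta=\widehat v-v_S$, so that $\mathsf S_0(\Delta)=0$. By (A.7),

$$
|\Delta|\preceq1,\qquad \mathbb E\widetilde R_\Delta^2\preceq N^{-1/6}. \tag{A.12}
$$

**Step 3: expansion in $\mathcal A$.** The coefficient vectors of $\mathcal V_1$ have length $\preceq K_1$. Apply Hoeffding's inequality to the entries of the Gram matrix. W.h.p., for all $v\in\mathcal V_1$,

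$$
|\widehat{\mathbb E}\widetilde R_v^2-\mathbb E\widetilde R_v^2|=\widetilde O(K_1N^{-1/2}|v|_2^2)\le\tfrac12K_1^{-3}|v|_2^2.
$$

Hence $\mathcal Q(v)\asymp\mathbb E\widetilde R_v^2+K_1^{-3}|v|_2^2$. It follows that every $v\in\mathcal A$ satisfies

$$
\mathsf S_0(v)=0,\qquad \|v\|_*\preceq K_1^2,\qquad \mathbb E\widetilde R_v^2\preceq1. \tag{A.13}
$$

For the basis elements, use $\|v\|_*\preceq\sqrt{K_1}|v|_2\le K_1^2$. For the interval indicators, use the fact that a group has probability $O(1/K_1)$ and that $\mathsf S_0$ of such an indicator is $O(1/K_1)$. The other cases are immediate.

We also have $|\mathsf S_k(v)|\preceq1$ on $\mathcal A$. Indeed, conditioning on $(\boldsymbol W,V_0)$ and applying (A.6) gives $\mathbb E|R_v|\le2\mathbb E|\widetilde R_v|+\widetilde O(N^{-1/2})$. Then (A.5) applies.

Split $\Delta=\Delta_1+\Delta_2$. Here $\Delta_1$ keeps the frequencies $r\le K_1$ and replaces each $m_l$ by its first value in each group. The remainder $\Delta_2$ is a combination of within-group interval indicators and higher frequencies. By (A.12), its absolute coefficients sum to $\widetilde O(1)$. So $\Pi\Delta_2$ is a combination of elements of $\mathcal A$ with absolute coefficients summing to $\widetilde O(K_1^{-1/2})$. The bound $|\Delta|\preceq1$ also gives $\|\widetilde R_{\Pi\Delta_2}\|_\infty\preceq1/K_1$.

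Consequently, $\Pi\Delta_1=\Delta-\Pi\Delta_2$ lies in $\mathcal V_1$ and satisfies $\mathbb E\widetilde R_{\Pi\Delta_1}^2\preceq K_1^{-2}$ and $|\Pi\Delta_1|_2^2\preceq K_1$. Thus $\mathcal Q(\Pi\Delta_1)\preceq K_1^{-2}$. By Cauchy–Schwarz, its absolute coefficients in the orthonormal basis sum to $\widetilde O(K_1^{-1/2})$.

For $v_W$, the corresponding sum is $\widetilde O(N^{1/8-1/6})$ by (A.2). Altogether,

$$
\widehat v-v^\circ=\sum_{v\in\mathcal A}c_vv,\qquad \sum_{v\in\mathcal A}|c_v|\preceq N^{-1/120}. \tag{A.14}
$$

**Step 4: balance.** Take $C_w\ge2C_4$. Put $\delta_i=\Upsilon_i-\Upsilon_{i-1}$, which is linear in $v$, and $\mathcal P_i=\sum_{v\in\mathcal A}\cosh\{\Upsilon_i(v)/\sqrt N\}$. By (A.13), $\|v^{(i)}\|_*\preceq N^{1/30}\mathcal P_{i-1}$. The definition of $w_i$, (A.5) and (A.6) give

$$
\mathbb E\{\delta_i(v^{(i)})\mid\text{past}\}\le(C_4-C_w/2)\,\mathbb E|R_{v^{(i)}}|+\widetilde O(N^{-8/15}\|v^{(i)}\|_*)\preceq N^{-1/2}\mathcal P_{i-1}.
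$$

For $v\in\mathcal A$, we have $|\delta_i(v)|\preceq N^{1/30}$ and $\mathbb E\{\delta_i(v)^2\mid\text{past}\}\preceq1$. For $|y|\le1$,

$$
\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x.
$$

It follows that $\mathbb E(\mathcal P_i\mid\text{past})\le\{1+\widetilde O(1/N)\}\mathcal P_{i-1}$. Since $\log|\mathcal A|\le C\ell$, Markov's inequality gives $\max_{\mathcal A}|\Upsilon_N(v)|\preceq\sqrt N$ w.h.p.

The compensator of $\Upsilon_N(v)$ is $N\{\mathbb Ew\widetilde R_v-\mathsf S_k(v)\}$. By Freedman's inequality, w.h.p.,

$$
\max_{v\in\mathcal A}|\mathbb Ew\widetilde R_v-\mathsf S_k(v)|\preceq N^{-1/2}.
$$

Combining this with (A.14), (A.11) and (A.10), we obtain

$$
\mathsf S_k(\widehat v)-\mathbb Ew\widetilde R_{\widehat v}=a_k\widehat\sigma_k/\widehat\sigma_j+\widetilde O(N^{-1/2-1/120}). \tag{A.15}
$$

**Step 5: sampling error.** Let $\eta^\circ$ be the last component of $v^\circ$. Then

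$$
w\widetilde R_{\widehat v}=-w\chi\,\omega(P)(\eta^\circ)'(P)(B-F)+w\{\widetilde R_\Delta+\mathbb E(\widetilde R_{v_S}\mid\boldsymbol W,V_0)\}.
$$

On the evaluation sample, the first term is a martingale difference bounded by a constant. By Azuma's inequality, its average has modulus at most $C\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

The second term is $\widetilde O(1)$ and has second moment $\widetilde O(N^{-1/6})$. By Lemma A.2, w.h.p. its average is within $o(n^{-1/2})$ of its mean.

**Step 6: the scales.** We now drop the conditioning on the grid. Let $\widehat H_l$ be the empirical distribution function of the first $n_1$ latent values of series $l$. Lemma A.2, applied at $N$ quantiles, gives $\|\widehat H_l-H_l\|_\infty\preceq N^{-1/2}$ w.h.p. Also, $\widehat\sigma_l=\int\psi(\widehat H_l)+O(1/J)$. Taylor's formula on a bounded interval gives

$$
\widehat\sigma_l-\sigma_l=\frac1{n_1}\sum_{t\le n_1}\{\phi(Z_{t,l})-\mathbb E\phi(Z_{t,l})\}+\widetilde O(1/N),\qquad \phi(z)=\int_z^\infty\psi'(H_l(u))\,du.
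$$

The function $\phi$ is bounded and Lipschitz. Resampling $\boldsymbol E_i$ changes $\phi(Z_{t,l})$ by at most $C\|\boldsymbol\Psi_{t-i}\|_2$ in $L_2$, where $\boldsymbol\Psi_h=0$ for $h<0$. The Efron–Stein inequality gives

$$
\operatorname{Var}\Big(\sum_{t=1}^m\phi(Z_{t,l})\Big)\le C\sum_i\Big(\sum_{t=1}^m\|\boldsymbol\Psi_{t-i}\|_2\Big)^2\le Cm.
$$

By Lemma A.2, $|\widehat\sigma_l-\sigma_l|\le C\sqrt{x/n}$ with probability at least $1-5e^{-x}$, for $1\le x\le5\ell$. Since $\sigma_l\in[c,C]$, this bound, (A.15) and Step 5 prove the theorem. ∎

### A.3 Proofs in Section 3

#### A.3.1 Proof of Theorem 3.1

If $k\in\widehat S$, the event in (ii) does not occur. If $a_k=0$, then $k\notin\widehat S$ w.h.p. We may therefore assume $k\notin\widehat S$, so that $|a_k|\le CN^{-1/6}$.

Let $F^0$ and $\zeta^0$ be obtained from $F$ and $\zeta$ by replacing $W_k$ with $z_*=z_{k,J/2}$. Put

$$
r=\chi(F-P)(B'-Q),\qquad \varsigma^2=\mathbb E\chi F(1-F)(B'-Q)^2.
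$$

**Step 1: the signal.** We have $B'=\mathbb 1(W_k>z_*)$ and $0\le Q\le1$, and $G$ is increasing. Hence

$$
a_k(F-F^0)(B'-Q)\ge0
$$

at every point.

The event $\mathcal G_k\cap\{\chi=1\}$ depends only on $\boldsymbol W_{-k}$ and has probability at least $1/2$. Given a value of $\boldsymbol W_{-k}$ in it, each of the events $W_k-z_*\in[1,2]$ and $W_k-z_*\in[-2,-1]$ has probability at least $c$. On both events, $|F-F^0|\ge c|a_k|$ and $F(1-F)\ge c$. On at least one of them, $|B'-Q|\ge1/2$, because $Q$ does not depend on $W_k$. Therefore

$$
|\mathbb E\chi(F-F^0)(B'-Q)|\ge c|a_k|,\qquad c\le\varsigma^2\le1/4. \tag{A.16}
$$

**Step 2: the bias.** The function $g=1/\eta_0'$ is bounded and has Lipschitz constant $\preceq1$. Taylor's formula gives

$$
F^0-P=g(P)\{\eta_0(F^0)-\eta_0(P)\}+\widetilde O((F^0-P)^2).
$$

Bound (A.3) also holds with $F^0$ and $I_0+\zeta^0$ in place of $F$ and $I$. By Proposition 2.1(ii),

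$$
\mathbb E\chi(F^0-P)(B'-Q)=\mathbb E\chi(B'-Q)\,g(P)\{D(P)+\zeta^0\}+\widetilde O(N^{-8/15}+a_k^2). \tag{A.17}
$$

Telescoping the linear interpolants of $g$ gives $g=\sum_{K'\le J}g_{K'}+\widetilde O(1/J)$. Here $g_{K'}$ is in the span of $\boldsymbol h_{K'}$ and $\|g_{K'}\|_\infty\preceq1/K'$. Take a power of two $K_0\asymp N^{1/6}$. On $\{\chi=1\}$,

$$
D=D_{K_0}+\sum_{K_0<K\le J}(D_K-D_{K/2})+\widetilde O(1/J).
$$

By (A.4), the term at level $K$, multiplied by $\chi$ and evaluated at $P$, has $L_2$ norm $\preceq1/K$. This includes the level $K_0$. Its supremum norm is $\preceq K_0/K$.

The product of this term with $g_{K'}(P)$ is in the span of one dictionary element, of dimension $\preceq KK'$. The dictionary does not depend on the forecast argument, so Lemma A.4 applies to the average $Q$. Each of the $O(\ell^2)$ products contributes

$$
\widetilde O\{(KK'N)^{-1/2}+K_0/N\}=\widetilde O(N^{-7/12}).
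$$

By (A.2), $\zeta^0$ is within $\widetilde O(N^{-13/24})$ in $L_1$ of a combination of the indicators $\mathbb 1(V_l>i)$, $l\ne k$, whose absolute coefficients sum to $\widetilde O(N^{-1/24})$. By Lemma A.4, each function $\chi g_{K'}(P)\mathbb 1(V_l>i)$ contributes $\widetilde O(N^{-1/2})$. So the $\zeta^0$ term is $\widetilde O(N^{-13/24})$.

Hence, w.h.p., (A.17) is $\widetilde O(N^{-8/15}+a_k^2)$. Since $|a_k|\le CN^{-1/6}$, the $a_k^2$ term is $o(|a_k|)$. Together with (A.16), this gives

$$
\sqrt n\,|\mathbb Er|\ge c\sqrt n\,|a_k|-O(n^{-1/40}),\qquad\text{and}\qquad \sqrt n\,\mathbb Er=O(n^{-1/40})\ \text{ if }a_k=0. \tag{A.18}
$$

**Step 3: the limit.** Write $\xi_t=\xi_t^0+r_t$, where $\xi_t^0=\chi_t(B_t-F_t)(B_t'-Q_t)$. The $\xi_t^0$ are martingale differences bounded by one. Put $\mathcal M=\sum_t\xi_t^0/(\varsigma\sqrt{n_1})$.

Since $\mathbb Er^2\preceq N^{-1/3}$, Lemma A.2 gives, w.h.p.,

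$$
\frac1{n_1}\sum_tr_t=\mathbb Er+\widetilde O(N^{-2/3}),\qquad \frac1{n_1}\sum_t\xi_t^2=\varsigma^2+\widetilde O(N^{-1/3}),\qquad \langle\mathcal M\rangle=1+\widetilde O(N^{-1/2}).
$$

Therefore

$$
U_{jk}=\{1+O(n^{-1/40})\}\big\{\mathcal M+\sqrt{n_1}\,\mathbb Er/\varsigma+O(n^{-1/40})\big\}.
$$

The increments of $\mathcal M$ are $O(n^{-1/2})$. By the martingale central limit theorem, $\mathcal M$ converges in distribution to $N(0,1)$ along every sequence of models.

Freedman's inequality bounds the tail of $\mathcal M$ by $\{2+o(1)\}e^{-x^2/2}$ for $x=O(\sqrt\ell)$. Since $\ell n^{-1/40}\to0$, the error terms above change this bound only by a factor $1+o(1)$. The exceptional events have probability $O((nd)^{-10})=o(e^{-9\ell/2})$. Both assertions now follow from (A.18). ∎

#### A.3.2 Proof of Corollary 3.1

There are at most $(nd)^2$ entries, so the critical value in (i) is at most $3\sqrt\ell$. The size bound follows from Theorem 3.1(i) and a union bound. For power, apply Theorem 3.1(ii) to the largest entry in $\mathcal H$, with $x\to\infty$ slowly.

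For (ii), use both parts of Theorem 3.1 with $x=3\sqrt\ell$, and take a union bound.

For (iii), work on the event in (ii). Zero entries are then estimated exactly, and every other discarded entry is $O(\sqrt{\ell/n})$. Retained entries lie in nonzero rows, where Theorem 2.1 applies with $x=5\ell$. A union bound gives the max-norm rate. Each row of the error has at most $s$ nonzero entries, which gives the second bound. ∎
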